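# A SHORT PROOF OF CONVERGENCE FOR ADAPTIVE OPTIMIZATION WITH A *D*-OPTIMUM DESIGN PENALTY

Claude

*Autonomous unpublished manuscript*

An objective $\eta(\bar\theta,\mathbf x)$ is to be maximized while $\bar\theta$ is estimated by least squares in a linear regression. Each new design point maximizes the estimated objective plus $\alpha_k$ times the prediction variance. Pronzato (2000) proved, for suitable weights $\alpha_k$, that the estimator is strongly consistent and that the average objective tends almost surely to the maximum. We give a short, self-contained proof in the same setting: compact design and parameter sets, continuous regressors and objective, a nonsingular initial design, and martingale-difference errors with almost surely bounded conditional variances. The proof rests on one observation: whenever the selected point carries a penalty above a given level, the reciprocal of the trace of the inverse design matrix increases by at least a fixed amount. The weights need only satisfy $\alpha_k/k\to0$ and $\alpha_k/(\log k)^{1+\delta}\to\infty$ for some $\delta>0$, which is weaker than the original hypothesis.

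*AMS subject classifications.* Primary 62L05, 62F12; secondary 93C40.

*Key words and phrases.* Adaptive design, *D*-optimality, least squares, potential function, strong consistency.

## 1. Introduction

We study the sequential maximization of a worth $\eta(\bar\theta,\mathbf x)$ over a compact set $\mathscr X\subset\mathbb R^q$. The parameter $\bar\theta\in\Theta\subset\mathbb R^p$ is unknown, and an experiment at $\mathbf x_k$ returns

$$y_k=\mathbf f^\top(\mathbf x_k)\bar\theta+\varepsilon_k. \tag{1.1}$$

Write $\mathbf f_k=\mathbf f(\mathbf x_k)$ and

$$\mathbf M_k=\sum_{i=1}^k\mathbf f_i\mathbf f_i^\top,\qquad v_k(\mathbf x)=\mathbf f^\top(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x).$$

Let $\hat\theta^k$ be the least-squares (LS) estimator based on $y_1,\dots,y_k$. After $K_0$ initial experiments, the points are selected by the rule

$$\mathbf x_{k+1}\in\arg\max_{\mathbf x\in\mathscr X}\ \{\eta(\hat\theta^k,\mathbf x)+\alpha_kv_k(\mathbf x)\},\qquad k\ge K_0, \tag{1.2}$$

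where the weights $\alpha_k\ge0$ are given. The first term alone gives certainty-equivalence control. The second alone gives the algorithm of Wynn (1970) for *D*-optimum design.

The main result of Pronzato (2000) is his Theorem 3.2. It assumes A1–A5 below and that, for some $\delta>0$,

$$\frac{\alpha_k}{k}\log\alpha_k\ \text{ is nonincreasing},\qquad \frac{\alpha_k}{(\log k)^{1+\delta}}\ \text{ is nondecreasing and tends to }\infty. \tag{1.3}$$

It concludes that, almost surely, $\hat\theta^k\to\bar\theta$ and the average worth of $\mathbf x_1,\dots,\mathbf x_k$ tends to the maximum. Its proof uses three lemmas: an inductive lower bound on the determinant, a uniform bound on the penalty, and a consequence of a theorem of Pázman (1974). Consistency is deduced from Lai and Wei (1982) in two separate cases. Convergence of the average worth comes from a four-part analysis of a time-varying design criterion and its first two directional derivatives. We know of no other proof of the full statement.

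Later work on adaptive *D*-optimum design treats nonlinear models. Pronzato (2010) considers finite design sets. For the adaptive Wynn algorithm on compact sets, Freise, Gaffke and Schwabe (2021) control the smallest eigenvalue by coverings and an induction over subspaces.

Rule (1.2), with $\eta(\theta,\mathbf x)=\mathbf f^\top(\mathbf x)\theta$, also appears in the literature on linear bandits; see Hung et al. (2021) and Oh and Lee (2026). The usual tool there is the potential $\log\det\mathbf M_k$ [Abbasi-Yadkori, Pál and Szepesvári (2011)]. For nondecreasing weights, it bounds the sum of the first $n$ penalties by $O(\alpha_n\log n)$. This bound alone does not give the theorem, because (1.3) admits weights of order $k/\log k$. Ben Yahmed et al. (2026) obtain eigenvalue growth for a related rule on curved design sets, using a capped log-determinant and a doubling argument.

We follow instead the single quantity

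$$u_k=1/\operatorname{trace}\mathbf M_k^{-1}.$$

If the penalty at the selected point exceeds a fixed level, then $u_k$ is at most a multiple of $\alpha_k$, and it increases by at least a constant. Otherwise $u_k$ is already at least a multiple of $\alpha_k$. This alternative shows both that costly experiments are rare and that information accumulates. It replaces the three lemmas, the two cases and the analysis of the design criterion.

Several ingredients are borrowed. The comparison of the selected penalty with the largest one, and of the largest variance with the spectrum of $\mathbf M_k$, are in Pronzato (2000). Potentials built on negative powers of the design matrix occur in Carpentier, Vernade and Abbasi-Yadkori (2020) and Zhu, Duchi and Van Roy (2026). Taking reciprocals is the standard way to treat a recursion $a_{k+1}\le a_k-ca_k^2$ [see, e.g., Nesterov (2004)], and a reciprocal risk is used for greedy designs by Mussmann (2026). Our bound on the LS error is that of Lai and Wei (1982). We reprove it, so that the only limit theorem imported is the convergence of nonnegative supermartingales.

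Section 2 states the deterministic result, and Section 3 the convergence theorems. Section 4 gives an example and Section 5 concludes. The proofs are in Section 6.

We write $\mathbf x^*$ for a maximizer of $\eta(\bar\theta,\cdot)$ and $\xi_k$ for the empirical measure of $\mathbf x_1,\dots,\mathbf x_k$. For a probability measure $\xi$ on $\mathscr X$, put

$$F(\xi)=\int\eta(\bar\theta,\mathbf x)\,\xi(d\mathbf x),\qquad \mathbf I(\xi)=\int\mathbf f(\mathbf x)\mathbf f^\top(\mathbf x)\,\xi(d\mathbf x),$$

and let $\mathbf I_k=\mathbf I(\xi_k)=\mathbf M_k/k$. The assumptions are those of Pronzato (2000). As in that paper, $\{\mathscr F_k\}$ is a filtration for which $\varepsilon_k$ is $\mathscr F_k$-measurable and $\mathbf x_k$ is $\mathscr F_{k-1}$-measurable.

**A1.** The set $\mathscr X$ is compact, and $\mathbf f$ and $\eta(\bar\theta,\cdot)$ are continuous on it.

**A2.** The initial matrix $\mathbf M_{K_0}$ is positive definite.

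**A3.** The set $\Theta$ is compact, and $\eta$ is continuous on $\Theta\times\mathscr X$.

**A4.** Both $\bar\theta$ and $\hat\theta^k$ lie in $\Theta$. Here $\hat\theta^k$ either minimizes the sum of squares over $\Theta$, or is a Euclidean projection on $\Theta$ of the unconstrained LS estimator.

**A5.** Almost surely, $E\{\varepsilon_k|\mathscr F_{k-1}\}=0$ for all $k$, and $\sup_kE\{\varepsilon_k^2|\mathscr F_{k-1}\}<\infty$.

**A6.** The maximizer $\mathbf x^*$ is unique.

## 2. Optimum design: the estimates are arbitrary

Denote the penalty at the selected point by

$$b_k=\alpha_kv_k(\mathbf x_{k+1}).$$

The following result involves no probability and puts no growth condition on the weights.

**THEOREM 2.1.** *Suppose that* A1–A3 *hold. Let $\{\mathbf x_k\}$ follow* (1.2), *with any weights $\alpha_k\ge0$ and any sequence $\{\hat\theta^k\}$ in $\Theta$.*

(i) *For each $\gamma>0$ there is a constant $C_\gamma$ such that, for all $n\ge K_0$,*

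$$\#\{k:\ K_0\le k\le n,\ b_k>\gamma\}\le1+C_\gamma\max_{K_0\le k\le n}\alpha_k.$$

(ii) *There is a constant $c>0$ such that, for all $n\ge2K_0$,*

$$\lambda_{\min}(\mathbf M_n)\ge c\min_{n/2\le k\le n}\ \min\{\alpha_k,k\}.$$

Part (i) will control the loss of worth, and part (ii) the estimation error.

## 3. Adaptive optimization: the estimates are least squares

We now take $\hat\theta^k$ as in A4. The two theorems below carry the same numbers as their counterparts in Pronzato (2000).

*Weights proportional to $k$.* In this case the design balances worth against *D*-optimality. The statement is unchanged from the original. It is a by-product of Theorem 2.1 and is not needed for the main result.

**THEOREM 3.1.** *Suppose that* A1–A5 *hold and that $\alpha_k=\alpha k$ with $\alpha>0$. Put $H(\xi)=F(\xi)+\alpha\log\det\mathbf I(\xi)$. Under* (1.2), *almost surely, $\hat\theta^k\to\bar\theta$ and $H(\xi_k)\to\max_\xi H(\xi)$.*

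*Weights of smaller order than $k$.* This is the main result.

**THEOREM 3.2.** *Suppose that* A1–A5 *hold and that, for some $\delta>0$,*

$$\frac{\alpha_k}{k}\to0,\qquad\frac{\alpha_k}{(\log k)^{1+\delta}}\to\infty. \tag{3.1}$$

*Under* (1.2), *almost surely,*

$$\hat\theta^k\to\bar\theta\qquad\text{and}\qquad F(\xi_k)=\frac1k\sum_{i=1}^k\eta(\bar\theta,\mathbf x_i)\to\eta(\bar\theta,\mathbf x^*).$$

*If* A6 *also holds, then almost surely $\xi_k$ converges weakly to the unit mass at $\mathbf x^*$.*

This contains the original theorem. Indeed, under (1.3), $\alpha_k\to\infty$ and $(\alpha_k/k)\log\alpha_k$ is bounded above. Hence $\alpha_k/k\to0$, and (3.1) holds.

## 4. Example

Take the quadratic model simulated in Pronzato (2000):

$$\mathscr X=[-1,1],\qquad\mathbf f(x)=(1,x,x^2)^\top,\qquad\eta(\theta,x)=\mathbf f^\top(x)\theta,\qquad\bar\theta=(0,\,0.04,\,-0.2)^\top.$$

The initial points are $-1,0,1$, the errors are i.i.d. centered normal, and $\Theta$ is a compact set containing $\bar\theta$. Here $x^*=0.1$. With $\mathbf a=(-0.1,1,0)^\top$,

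$$\eta(\bar\theta,x^*)-F(\xi_n)=\frac{0.2}{n}\sum_{i=1}^n(x_i-0.1)^2=\frac{0.2}{n}\,\mathbf a^\top\mathbf M_n\mathbf a\ge\frac{0.2}{n}\,\lambda_{\min}(\mathbf M_n).$$

If the weights are nondecreasing, Theorem 2.1(ii) gives, for $k\ge3$,

$$\eta(\bar\theta,x^*)-F(\xi_{2k})\ge0.1\,c\min\{\alpha_k/k,\,1\}.$$

So in this model, for nondecreasing weights satisfying the second condition in (3.1), the average worth tends almost surely to its maximum if and only if $\alpha_k/k\to0$. For instance, it does so for $\alpha_k=k/\sqrt{\log k}$, a choice that (1.3) excludes.

## 5. Conclusions and further questions

One inequality for $1/\operatorname{trace}\mathbf M_k^{-1}$ controls both the cost of exploration and the information it yields. It makes the monotonicity conditions in (1.3) unnecessary. It also leads to the upper condition $\alpha_k/k\to0$, which the example shows cannot be relaxed in general for nondecreasing weights. The lower condition in (3.1) is used only to bound the LS error, and we make no claim that it is necessary.

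## 6. Proofs

Throughout, $k\ge K_0$ and $s_k=v_k(\mathbf x_{k+1})$, so that $b_k=\alpha_ks_k$. We use the constants

$$L=\max_{\mathscr X}\|\mathbf f\|^2,\qquad\mu=\lambda_{\min}(\mathbf I_{K_0})>0,\qquad R=\max_{\Theta\times\mathscr X}\eta-\min_{\Theta\times\mathscr X}\eta.$$

**PROOF OF THEOREM 2.1.** The sequence $u_k=1/\operatorname{trace}\mathbf M_k^{-1}$ is positive and nondecreasing, and $u_k\le\lambda_{\min}(\mathbf M_k)$. Rule (1.2) gives

$$b_k\le\alpha_k\max_{\mathscr X}v_k\le b_k+R.$$

Also, $\mu/u_k\le\max_{\mathscr X}v_k\le L/u_k$; see (A.1). Therefore

$$b_ku_k\le L\alpha_k,\qquad\mu\alpha_k\le(b_k+R)\,u_k. \tag{6.1}$$

Take traces in the rank-one update

$$\mathbf M_k^{-1}-\mathbf M_{k+1}^{-1}=\frac{\mathbf M_k^{-1}\mathbf f_{k+1}\mathbf f_{k+1}^\top\mathbf M_k^{-1}}{1+s_k}.$$

The Cauchy–Schwarz inequality gives $s_k^2\le L\|\mathbf M_k^{-1}\mathbf f_{k+1}\|^2$, and $s_k\le L/u_{K_0}$. Thus

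$$\frac1{u_k}-\frac1{u_{k+1}}=\frac{\|\mathbf M_k^{-1}\mathbf f_{k+1}\|^2}{1+s_k}\ge\kappa s_k^2,\qquad\kappa=\frac1{L(1+L/u_{K_0})}.$$

Multiplying by $u_ku_{k+1}\ge u_k^2$, we get $u_{k+1}-u_k\ge\kappa(s_ku_k)^2$. The second inequality in (6.1), multiplied by $s_k$, reads $\mu b_k\le(b_k+R)s_ku_k$. Hence, for every $\gamma>0$,

$$b_k>\gamma\quad\Longrightarrow\quad u_{k+1}-u_k\ge c_\gamma:=\kappa\Big(\frac{\mu\gamma}{\gamma+R}\Big)^2. \tag{6.2}$$

(i) Suppose that $N\ge1$ indices in $[K_0,n]$ have a penalty above $\gamma$, and let $k$ be the last of them. Apply (6.2) at the $N-1$ earlier ones and (6.1) at $k$:

$$(N-1)\,c_\gamma\le u_k\le L\alpha_k/\gamma.$$

This proves (i) with $C_\gamma=L/(\gamma c_\gamma)$.

(ii) If $b_k\le1$ for some $k\in[n/2,n]$, then (6.1) gives $u_n\ge u_k\ge\mu\alpha_k/(1+R)$. Otherwise (6.2) applies with $\gamma=1$ throughout that interval, and $u_n\ge c_1\lfloor n/2\rfloor\ge c_1n/3$. Since $\lambda_{\min}(\mathbf M_n)\ge u_n$, this proves (ii) with $c=\min\{\mu/(1+R),\,c_1/3\}$. □

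The next proof uses the quadratic form of Lai and Wei (1982), normalized into a supermartingale in the manner of Robbins and Siegmund (1971).

**LEMMA 1.** *Suppose that* A1–A5 *hold and that $\alpha_k/(\log k)^{1+\delta}\to\infty$ for some $\delta>0$. Under* (1.2), *$\hat\theta^k\to\bar\theta$ almost surely.*

**PROOF.** Put

$$\mathbf S_k=\sum_{i=1}^k\mathbf f_i\varepsilon_i,\qquad Q_k=\mathbf S_k^\top\mathbf M_k^{-1}\mathbf S_k,$$

$$D_k=1+\log\frac{\det\mathbf M_k}{\det\mathbf M_{K_0}},\qquad\sigma_k^2=1+\max_{i\le k}E\{\varepsilon_i^2|\mathscr F_{i-1}\}.$$

The last two sequences are nondecreasing and $\mathscr F_{k-1}$-measurable. By A5, $\sigma_k^2$ is almost surely bounded. Since $\det\mathbf M_k\le(kL)^p$, we have $D_k=O(\log k)$. Moreover,

$$\mathbf f_{k+1}^\top\mathbf M_{k+1}^{-1}\mathbf f_{k+1}=1-\frac{\det\mathbf M_k}{\det\mathbf M_{k+1}}\le D_{k+1}-D_k.$$

Expand $Q_{k+1}$ using $\mathbf S_{k+1}=\mathbf S_k+\mathbf f_{k+1}\varepsilon_{k+1}$. The cross term has conditional mean zero, and $\mathbf M_{k+1}^{-1}\preceq\mathbf M_k^{-1}$, so

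$$E\{Q_{k+1}|\mathscr F_k\}\le Q_k+\sigma_{k+1}^2(D_{k+1}-D_k).$$

Divide by $\sigma_{k+1}^2D_{k+1}^{1+\delta}$ and use $(D_{k+1}-D_k)/D_{k+1}^{1+\delta}\le\int_{D_k}^{D_{k+1}}t^{-1-\delta}dt$. This shows that

$$Z_k=\frac{Q_k}{\sigma_k^2D_k^{1+\delta}}+\int_{D_k}^\infty\frac{dt}{t^{1+\delta}}$$

is a nonnegative supermartingale. It is integrable, because $Q_{K_0}$ is the squared length of an orthogonal projection of $(\varepsilon_1,\dots,\varepsilon_{K_0})$, which gives $EZ_{K_0}\le K_0+1/\delta$. Hence $Z_k$ has a finite limit, and $Q_k=O((\log k)^{1+\delta})$, almost surely.

The unconstrained LS estimator is $\tilde\theta^k=\bar\theta+\mathbf M_k^{-1}\mathbf S_k$. Its squared distance from $\bar\theta$ in the norm $(\theta^\top\mathbf M_k\theta)^{1/2}$ is $Q_k$. By A4, $\hat\theta^k$ is a point of $\Theta$ nearest to $\tilde\theta^k$, in that norm or in the Euclidean norm. As $\bar\theta\in\Theta$, passing from $\tilde\theta^k$ to $\hat\theta^k$ at most doubles the corresponding distance to $\bar\theta$. In both cases,

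$$\|\hat\theta^k-\bar\theta\|^2\le4Q_k/\lambda_{\min}(\mathbf M_k).$$

By Theorem 2.1(ii) and the hypothesis on the weights, $\lambda_{\min}(\mathbf M_k)/(\log k)^{1+\delta}\to\infty$. The right-hand side therefore tends to zero almost surely. □

**PROOF OF THEOREM 3.2.** By Lemma 1, we may fix a sample path on which $\hat\theta^k\to\bar\theta$. Uniform continuity gives

$$e_k:=\max_{\mathbf x\in\mathscr X}|\eta(\hat\theta^k,\mathbf x)-\eta(\bar\theta,\mathbf x)|\to0.$$

Rule (1.2) implies, for every $\mathbf x\in\mathscr X$,

$$\eta(\bar\theta,\mathbf x)+\alpha_kv_k(\mathbf x)\le\eta(\bar\theta,\mathbf x_{k+1})+b_k+2e_k. \tag{6.3}$$

The losses $r_i=\eta(\bar\theta,\mathbf x^*)-\eta(\bar\theta,\mathbf x_i)$ lie in $[0,R]$, and (6.3) at $\mathbf x=\mathbf x^*$ gives $r_{k+1}\le b_k+2e_k$.

Fix $\gamma>0$. Since $\alpha_k/k\to0$, we have $\max_{K_0\le k\le n}\alpha_k=o(n)$. By Theorem 2.1(i), only $o(n)$ of the losses $r_1,\dots,r_n$ exceed $2\gamma$. Thus $\limsup_n n^{-1}\sum_{i\le n}r_i\le2\gamma$. As $\gamma$ is arbitrary, $F(\xi_n)\to\eta(\bar\theta,\mathbf x^*)$.

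Now assume A6, and let $U$ be an open neighborhood of $\mathbf x^*$. By compactness, there is a $\gamma>0$ such that the loss exceeds $2\gamma$ everywhere on $\mathscr X\setminus U$. The same count gives $\xi_n(\mathscr X\setminus U)\to0$, which is the asserted weak convergence. □

The main theorem is now proved. The remaining argument is the usual telescoping for conditional-gradient methods with prescribed steps; compare Dunn and Harshbarger (1978).

**PROOF OF THEOREM 3.1.** Lemma 1 applies, so almost surely (6.3) holds with $e_k\to0$. Theorem 2.1(ii) gives $s_k\le L/\lambda_{\min}(\mathbf M_k)=O(1/k)$.

Let $\xi^*$ maximize $H$. It exists by weak compactness and upper semicontinuity, and $\mathbf I(\xi^*)$ is nonsingular by A2. Concavity of $\log\det$ gives

$$\log\det\mathbf I(\xi^*)\le\log\det\mathbf I_k+k\int v_k\,d\xi^*-p.$$

Integrating (6.3) against $\xi^*$, we obtain $H(\xi^*)\le h_k+2e_k$, where

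$$h_k=\eta(\bar\theta,\mathbf x_{k+1})+\alpha\,(\log\det\mathbf I_k+ks_k-p).$$

On the other hand, $\det\mathbf I_{k+1}=(1+s_k)(1+1/k)^{-p}\det\mathbf I_k$. Since $s_k=O(1/k)$,

$$(k+1)H(\xi_{k+1})-kH(\xi_k)=h_k+O(1/k)\ge H(\xi^*)-o(1).$$

Summing over $K_0\le k<n$ and dividing by $n$ gives $\liminf_nH(\xi_n)\ge H(\xi^*)$. Since $H(\xi_n)\le H(\xi^*)$, the result follows. □

## APPENDIX

**A CONSEQUENCE OF A1–A2.** For $k\ge K_0$,

$$\mu\operatorname{trace}\mathbf M_k^{-1}\le\max_{\mathbf x\in\mathscr X}v_k(\mathbf x)\le L\operatorname{trace}\mathbf M_k^{-1}. \tag{A.1}$$

The upper bound follows from $v_k(\mathbf x)\le L\,\lambda_{\max}(\mathbf M_k^{-1})$. For the lower bound, average over the initial design:

$$\frac1{K_0}\sum_{i=1}^{K_0}v_k(\mathbf x_i)=\operatorname{trace}(\mathbf M_k^{-1}\mathbf I_{K_0})\ge\mu\operatorname{trace}\mathbf M_k^{-1}.$$
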